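# The strength of *n*-step mingling inequalities on random mixed-integer knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The *n*-step mingling inequalities of Atamtürk and Kianfar extend mixed-integer rounding (MIR) in two ways: they repeat the rounding step, and they use upper bounds on the variables. We bound what one round of the entire family can achieve on a random knapsack problem. The problem has $N+1$ integer variables with a fixed common upper bound, independent uniform weights and costs, one continuous variable, and a uniform right-hand side. With probability tending to one, all *n*-step mingling inequalities together, for every *n*, every parameter sequence and every cover and pack, raise the linear programming bound by at most $1.25+o(1)$ times as much as ordinary MIR inequalities. They therefore close only an $O(1/\log N)$ fraction of the integrality gap. We also show that the ratio is at least $1.03-o(1)$. This gain requires steps and bounds in combination: one step with arbitrary complementation and mingling, and any number of steps on the tableau rows, both give the ratio $1+o(1)$.

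**Keywords** Mixed-integer rounding · Mingling · Knapsack problem · Closure · Probabilistic analysis

**Mathematics Subject Classification** 90C11

## 1 Introduction

Mixed-integer rounding (MIR) derives a cut from a single constraint, usually after some bounded variables have been complemented [14, 15]. Dash and Günlük [8] add a second rounding step, and Kianfar and Fathi [12] allow any number of steps. The mingling procedure of Atamtürk and Günlük [1] instead uses upper bounds to change the coefficients. Atamtürk and Kianfar [2] combine the two ideas in the *n*-step mingling inequalities and give conditions under which these define facets of the mixed-integer knapsack set. They point to this property as a reason to expect effective cuts.

A facet theorem does not say how much a family improves the linear programming (LP) bound. For single-row cuts, much of the evidence on this question is computational. Two-step MIR inequalities are tested in [7], and the experiments in [9, 10] find that general group and knapsack cuts often add little to MIR on benchmark problems. On the theoretical side, Basu, Cornuéjols and Molinaro [4] compare split and triangle closures on random two-row relaxations. Basu, Conforti and Di Summa [3] show that the Gomory mixed-integer function is optimal for a volume criterion, which concerns one cut at a time. For random 0–1 knapsack problems, the integrality gap has order $\log^2N/N$ by work of Lueker [13] and Goldberg and Marchetti-Spaccamela [11]; see also [5]. These results do not estimate the part of the gap closed by *n*-step inequalities.

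In this paper we determine the improvement given by the whole family of [2] on a random knapsack problem, to within a small constant factor. It is asymptotically between 1.03 and 1.25 times the improvement given by MIR. The upper bound holds for all *n* simultaneously, and the parameters, the mingled variables and the complemented variables may depend on the instance in any way. The convex hull improves the bound by a further factor of order at least $\log N$. Thus much stronger knapsack cuts exist, but adding steps does not reach them.

We also locate the source of the gain over MIR. It disappears to first order if only one step is allowed, or if variables are complemented as the LP solution suggests. It appears with two steps and one variable measured from its distant bound.

The main tool is a normal form. The inverse of an *n*-step MIR function is a linear function minus a sum of sawtooth functions whose periods divide one another. At the points we consider, mingling amounts to one more sawtooth and a small perturbation of the row. Sampling a bounded number of terms, in the manner of Maurey [16], then removes the dependence on *n*.

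Section 2 reviews the inequalities, and Sect. 3 states the main result. We derive the normal form in Sect. 4, prove the upper bounds in Sect. 5 and the lower bounds in Sect. 6, and close with remarks in Sect. 7.

## 2 *n*-step mingling: a brief review

Consider a row

$$\sum_j t_jx_j+s\ge b,\qquad x_j\in\{0,\dots,u\},\quad s\ge0, \tag{1}$$

with $b>0$. Let $I=\{j:t_j>0\}$ and $J=\{j:t_j<0\}$. We write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for its distance to the nearest integer.

For a positive sequence $\alpha=(\alpha_1,\dots,\alpha_n)$, put $t^{(0)}=t$ and $t^{(k)}=\alpha_k\{t^{(k-1)}/\alpha_k\}$. Call $\alpha$ *admissible* if $b^{(n)}>0$ and $\alpha_k\lceil b^{(k-1)}/\alpha_k\rceil\le\alpha_{k-1}$ for $k=2,\dots,n$. The excluded case $b^{(n)}=0$ gives only the inequality $s\ge0$.

The *n*-step MIR function $\mu$ is the identity for $n=0$. For $n\ge1$ it is given by [2, Remark 2]

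$$\mu(t)=\omega_1\lfloor t/\alpha_1\rfloor+\min\{\omega_1,\mu'(t^{(1)})\},\qquad \omega_1=\mu'(b^{(1)}), \tag{2}$$

where $\mu'$ is the function for $(\alpha_2,\dots,\alpha_n)$ and right-hand side $b^{(1)}$. Put $B=\mu(b)$ and $\beta=\alpha_1\lceil b/\alpha_1\rceil$, with $\beta=b$ if $n=0$.

Choose $I^+\subseteq\{i:t_i\ge\beta\}$. List the coefficients of $I^+$ in nonincreasing order, each $u$ times, followed by infinitely many copies of $\beta$. Call this list $e_1,e_2,\dots$, and let $E_h=e_1+\dots+e_h$. For $j\in J$, let $h_j=\min\{h:E_h\ge|t_j|\}$. The *$(n+1)$-step mingling inequality* is

$$\sum_jT_jx_j+s\ge B,\qquad
T_j=\begin{cases}B,&j\in I^+,\\ \mu(t_j),&j\in I\setminus I^+,\\ \mu(\min\{b,t_j+E_{h_j}\})-h_jB,&j\in J.\end{cases} \tag{3}$$

This is inequality (11) of [2] with its terms collected. The copies of $\beta$ do not alter the coefficients, because $\mu(t+\beta)=\mu(t)+B$ and $\mu$ is constant on $[b,\beta]$. For $n=0$, (3) is the mingling inequality of [1]. For $I^+=\emptyset$, we have $T_j=\mu(t_j)$ for all $j$, and (3) is the *n*-step MIR inequality.

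## 3 Random mixed-integer knapsack problems

### 3.1 The main result

Fix an integer $u\ge1$. Let $(a_j,c_j)$, $j=0,\dots,N$, be uniform on $[0,1]^2$ and let $b$ be uniform on $[0,uN/3]$, all independently. We study

$$z_{\rm IP}=\min\Big\{\sum_jc_jx_j+s:\ \sum_ja_jx_j+s\ge b,\ x\in\{0,\dots,u\}^{N+1},\ s\ge0\Big\}.$$

Let $\sigma=ax+s-b\ge0$ be the surplus. A *base row* is a row with positive right-hand side obtained from $ax+s\ge b$ or $-ax+\sigma\ge-b$ by complementing any subset of the integer variables. Applying (3) to all base rows gives the inequalities of [2], including the symmetric, cover and pack inequalities of its Sects. 5 and 6.

We say that an event holds *whp* if its probability tends to one as $N\to\infty$. Whp the LP solution $\bar x$ has exactly one fractional component, which we label $0$. The two base rows in which all other variables vanish at the LP solution are the *tableau rows*. We compare five families:

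- $\mathcal G$: the MIR inequalities of the tableau rows with $\alpha_1=a_0/k$ for a positive integer $k$, that is, the scaled Gomory cuts of [6];
- $\mathcal T$: the *n*-step mingling inequalities of the tableau rows, for all *n*;
- $\mathcal F_1$: the MIR and mingling inequalities of all base rows;
- $\mathcal F_2$: the 2-step MIR inequalities of all base rows;
- $\mathcal F_\infty$: the *n*-step mingling inequalities of all base rows, for all *n*.

The last family contains the others. Let $z(\mathcal F)$ be the LP bound after all of $\mathcal F$ is added, and set

$$\Delta(\mathcal F)=\frac N{\ln N}\big(z(\mathcal F)-z_{\rm LP}\big),\qquad \kappa=\frac1{\ln2\pi-\gamma_{\rm E}-1/2}=1.3146\ldots,$$

where $\gamma_{\rm E}$ is Euler's constant.

**Theorem 1** *For fixed $u\ge1$, the following hold whp:*

(i) $\kappa-o(1)\le\Delta(\mathcal G)\le\Delta(\mathcal F_1\cup\mathcal T)\le\kappa+o(1)$;

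(ii) $1.03\,\kappa\le\Delta(\mathcal F_2)\le\Delta(\mathcal F_\infty)\le1.25\,\kappa+o(1)$;

(iii) $z_{\rm IP}-z_{\rm LP}\ge\ln^2N/(9uN)$.

*In particular, $\mathcal F_\infty$ closes an $O(1/\log N)$ fraction of the integrality gap.*

Our interest is in the statements about $\mathcal T$, $\mathcal F_2$ and $\mathcal F_\infty$; the value for ordinary MIR is the yardstick. Part (iii) is the analogue for our model of the known lower bound on the gap [11].

### 3.2 Conditioning on the fractional variable

Write $L=\ln N$. The LP fills the items with $c_j<a_j$ in increasing order of $c_j/a_j$. Their total capacity is $(1+o(1))uN/3$ whp, so whp it exceeds $b$. Given the items, the values of $b$ that make such an item $i$ fractional form an interval of length $ua_i\le u$, on which $\bar x_i$ runs linearly through $(0,u)$.

Consider a second model. In it, $(a_0,c_0)$ is uniform on $\{c_0<a_0\}$, $\bar x_0$ is uniform on $(0,u)$, the other items are independent as before, and $b$ is chosen so that the LP solution has $x_0=\bar x_0$. By symmetry, the probability that a statement of Theorem 1 fails is at most $o(1)$ plus $3(N+1)/N$ times its failure probability in the second model.

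We therefore work in the second model. By dominated convergence we may fix $(a_0,c_0)$ and, except in the proof of (iii), an irrational $\bar x_0$. Constants may depend on these numbers and on $u$.

Let $r=c_0/a_0\in(0,1)$. For $j\ge1$, put $D_j=N|c_j-ra_j|$ and $\xi_j=|x_j-\bar x_j|$. Put $v_j=a_j$ if $\bar x_j=0$ and $v_j=-a_j$ if $\bar x_j=u$. Every LP-feasible point, with objective value $z$, satisfies

$$a_0x_0+\sum_{j\ge1}v_j\xi_j+s-\sigma=b_0:=a_0\bar x_0, \tag{4}$$

$$N(z-z_{\rm LP})=\sum_{j\ge1}D_j\xi_j+N(1-r)s+Nr\sigma. \tag{5}$$

*Proof of Theorem 1(iii)* Let $R=L^2/(9u)$. The $D_j$ are independent with density at most $2/N$. Hence, for $h>0$, the expected number of $\xi\in\{0,\dots,u\}^N$ with $\sum D_j\xi_j\le R$ is at most $e^{hR}(1+2u/(hN))^N$. For the best $h$, this is at most $e^{2\sqrt{2uR}}=N^{2\sqrt2/3}$.

If (5) is at most $R$, then $s+\sigma=O(R/N)$. For a given $\xi$, equation (4) then has a solution with integer $x_0$ with probability $O(R/N)$ over $\bar x_0$. A union bound completes the proof. □

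On $[-1,1]\times[0,2L]$, the pair $(v_j,D_j)$ has density $1/N$, except on a set of area $O(L^2/N)$ where the density is zero. Filling in this set changes the joint law of the items by $O(L^2/N)$ in total variation. We may thus assume that, given all the $D_j$, the $v_j$ with $D_j\le2L$ are independent and uniform on $[-1,1]$.

Moreover, let $\varphi$ be square integrable and supported in $[0,3/2]$, and let $V\le4L/3$ be a constant multiple of $L$. Chebyshev's inequality gives, whp,

$$\sum_j\varphi(D_j/V)=\Big(2\int\varphi+o(1)\Big)V. \tag{6}$$

### 3.3 The constant

Let $\ell(\theta)=-\ln\int_0^1e^{-\theta z}dz$. This function is concave and increasing, with $\ell(0)=0$. The probability density $\rho_\theta(z)=e^{\ell(\theta)-\theta z}$ on $[0,1]$ has mean $\ell'(\theta)=1/\theta-1/(e^\theta-1)$. We use the classical integral

$$\int_0^\infty\ell'(\theta)^2d\theta=1/\kappa.$$

It is the value at $z=1$ of the Mellin transform $\Gamma(z)(\zeta(z-1)-\zeta(z))-2\Gamma(z-1)\zeta(z-1)$ of $\ell'^2$.

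Let $\vartheta(y)$ be the inverse of $\ell'$ for $0<y\le1/2$, and let $\vartheta(y)=0$ for $y>1/2$. From $1-e^{-\theta}\le\min\{1,\theta\}$ we get $\vartheta(y)\le\rho_{\vartheta(y)}(0)\le1/y$ for $y\le1/2$. Fubini's theorem gives

$$2\int y\,\vartheta(y)\,dy=\frac1\kappa,\qquad \Phi(h):=\int\ell(h\vartheta(y))\,dy=\int_0^\infty h\,\ell'(h\theta)\ell'(\theta)\,d\theta. \tag{7}$$

Thus $\Phi(1)=1/\kappa$ and $\Phi(1/2)=\Phi(2)/2$. Since $2\ell'(2\theta)=\ell'(\theta)+1/(e^\theta+1)$ and $\ell'(\theta)\ge1/2-\theta/12$,

$$\Phi(2)\ge\frac1\kappa+\frac{\ln2}2-\frac{\pi^2}{144}>\frac4{3\kappa},\qquad\text{so}\qquad\Phi(2)+\Phi(1/2)>\frac2\kappa. \tag{8}$$

## 4 A normal form for *n*-step mingling

This section is deterministic and uses the notation of Sect. 2.

### 4.1 *n*-step MIR

**Lemma 1** *For admissible $\alpha$, there are $\gamma_k\ge0$ and $\omega_k>0$ such that each of $B,\omega_1,\dots,\omega_{n-1}$ is an integer multiple of the next $\omega_k$, and*

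$$Z(T)=T+\sum_{k=1}^n\gamma_k\lfloor T/\omega_k\rfloor \tag{9}$$

*satisfies $\mu(t)=\min\{T:Z(T)\ge t\}$, $Z(B)=\beta$ and $Z(B-)=b$.*

*Proof* The case $n=0$ is immediate. For $n\ge1$, let $Z'$ correspond to $\mu'$. Then $Z'(\omega_1-)=b^{(1)}$, and admissibility gives $Z'(\omega_1)\le\alpha_1$. Put $\gamma_1=\alpha_1-Z'(\omega_1)$ and $Z(T)=Z'(T)+\gamma_1\lfloor T/\omega_1\rfloor$.

The function $Z$ is negative for $T<0$, agrees with $Z'$ on $[0,\omega_1)$, and satisfies $Z(T+\omega_1)=Z(T)+\alpha_1$. Hence $\min\{T:Z(T)\ge t\}$ equals (2), first for $0\le t<\alpha_1$ and then for all $t$. Finally, $B=\omega_1\lceil b/\alpha_1\rceil$, so $Z(B)=\beta$ and $Z(B-)=\alpha_1\lfloor b/\alpha_1\rfloor+b^{(1)}=b$. □

For a function of the form (9), put $\Lambda=1+\sum\gamma_k/\omega_k$ and $p_k=\Lambda\omega_k$. Then

$$Z(T)=\Lambda T-S(\Lambda T),\qquad S(z)=\sum_k\gamma_k\{z/p_k\},\qquad\sum_k\gamma_k/p_k<1. \tag{10}$$

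We call $S$ a *wave* with *periods* $p_1\ge p_2\ge\cdots$, *weights* $\gamma_k$ and *height* $g=\sum\gamma_k$. Each period is an integer multiple of the next, $g<p_1$, and $z-S(z)$ is increasing.

In Lemma 1 we have $\Lambda B=b+g$. Let $\sigma$ be the surplus of (1). Multiplying the *n*-step MIR inequality by $\Lambda$ and subtracting the row gives the equivalent form

$$\sum_j\psi(t_j)x_j+(\Lambda-1)s+\sigma\ge g,\qquad\psi(t)=\min\{y:S(t+y)\le y\}\in[0,g]. \tag{11}$$

*Example 1* For $b=25$ and $\alpha=(15,6)$, the parameters of [2, Example 1], we obtain $Z(T)=T+3\lfloor T/8\rfloor+2\lfloor T/4\rfloor$. The wave is $S(z)=3\{z/15\}+2\{2z/15\}$, and its height is $5$.

### 4.2 Mingling

With mingling, (11) is no longer exact. The next proposition shows that it is nearly exact at a violated point that is spread over many variables.

**Proposition 1** *Suppose that $|t_j|\le1$, $0\le x_j\le u$, $s\ge0$, $\sum t_jx_j=b$ and $A:=\sum|t_j|x_j\ge10$. If $(x,s)$ violates (3), then there are a wave $S$ with $p_1<4$ and height $g>s$, and numbers $t'_j$ and $y_j\ge0$, such that*

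$$|t'_j-t_j|\le8g/A,\qquad S(t'_j+y_j)\le y_j,\qquad\sum_jx_jy_j<g. \tag{12}$$

*The interval $[b,b+g]$ contains a multiple of $p_1$. For an MIR or mingling inequality, $S$ has one term.*

*Proof* We first construct a function $Z^\circ$ of the form (9), with the same divisibility property, and numbers $t'_j$ and $X\ge\max_j|t'_j-t_j|$, such that

$$Z^\circ(T_j)\ge t'_j,\qquad b^\circ:=Z^\circ(B-)\le b,\qquad\sum_jt'_jx_j\ge b+AX/8. \tag{13}$$

*Case 1: $I^+=\emptyset$.* Delete from $Z$ the terms with $\omega_k>\max_jT_j$. These terms are nonpositive at every $T_j$ and nonnegative just below $B$. Hence (13) holds with $t'=t$ and $X=0$.

*Case 2: $I^+\ne\emptyset$.* Here $b\le\beta\le1$. Let $h^*=\min\{h:E_h\ge1\}$ and $e=e_{h^*}\in[\beta,1]$, and put

$$Z^\circ(T)=Z(T)+(e-\beta)\lfloor T/B\rfloor.$$

Then $Z^\circ(T+B)=Z^\circ(T)+e$ and $b^\circ=b$. Also, $Z^\circ(T)\ge Z(T)$ for $T\ge0$.

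Let $F$ interpolate linearly the values $F(E_h)=E_h-he$ for $0\le h\le h^*$. Its slopes $1-e/e_h$ are nonincreasing and lie in $[0,1]$. Put $X=F(E_{h^*})=u\sum_{i\in I^+}(t_i-e)^+$. Since $E_{h^*}<2$, concavity gives $F(t)\ge tX/2$. Define

$$t'_j=\begin{cases}\min\{t_j,e\},&j\in I^+,\\ t_j,&j\in I\setminus I^+,\\ t_j+|t_j|X/2,&j\in J.\end{cases}$$

For $j\in I$, the inequality $Z^\circ(T_j)\ge t'_j$ follows from $Z^\circ(B)=e$ and Lemma 1. The same two facts give $Z^\circ(\mu(\min\{b,d\}))\ge\min\{d,e\}$ for $d\ge0$. Therefore, for $j\in J$ and $h=h_j\le h^*$,

$$Z^\circ(T_j)-t_j\ge\min\{F(E_h),\,F(E_{h-1})+|t_j|-E_{h-1}\}\ge F(|t_j|)\ge|t_j|X/2.$$

Finally, $\sum_J|t_j|x_j=(A-b)/2$. Hence $\sum t'_jx_j\ge b-X+(A-1)X/4\ge b+AX/8$, which proves (13).

In both cases, let $\Lambda$, $S$ and $g$ correspond to $Z^\circ$, and put $y_j=\Lambda T_j-t'_j$. By (10) and (13), $y_j\ge S(t'_j+y_j)\ge0$. Since $\Lambda B=b^\circ+g$ and $\Lambda\ge1$, the violation of (3) gives

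$$\sum_jx_jy_j+AX/8+(b-b^\circ)+s<g.$$

All four terms on the left are nonnegative. This proves (12) and $g>s$, and it places $\Lambda B$, a multiple of $p_1$, in $[b,b+g]$.

It remains to bound the largest period $p_1$. In Case 2, $p_1=Z^\circ(B)=e\le1$. In Case 1, write $p_1=\Lambda\omega$. Some $T_j=\mu(t_j)$ is at least $\omega$, so $Z(T)<1$ for all $T<\omega$.

Let $i\in I$. If $T_i<\omega$, then $q=\lceil\omega/T_i\rceil-1\ge\omega/(2T_i)$, and superadditivity of $Z$ gives $qt_i\le Z(qT_i)<1$. Thus $T_i\ge\omega t_i/2$, which also holds if $T_i\ge\omega$. If $p_1\ge4$, it follows that $y_i\ge p_1t_i/4$. Then $\sum x_jy_j\ge p_1A/8>g$, contradicting (12). □

## 5 Upper bounds for any number of steps

We construct a single inexpensive point that satisfies all the inequalities. Take $\varrho=1$ for $\mathcal F_1\cup\mathcal T$ and $\varrho=5/4$ for $\mathcal F_\infty$.

### 5.1 The point

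Fix $\delta\in(0,0.01)$ and let $V=(1+\delta)\kappa L$. Put

$$C=\{j:D_j\le V/2\},\qquad H=\{j:D_j\le\sqrt L\},\qquad\theta_j=\min\{\vartheta(D_j/V),\Theta\}.$$

By (6)–(8) and monotone convergence, we can choose the constant $\Theta$ so that whp

$$\sum_{j\in C}\ell(\theta_j)\ge\frac V\kappa+\Big(1+\frac\delta2\Big)L,\qquad\sum_{j\in C}\big(\ell(2\theta_j)+\ell(\theta_j/2)\big)\ge\frac{2V}\kappa+(2+\delta)L. \tag{14}$$

Whp we also have $|C|\le3L$ and $\sqrt L\le|H|\le3\sqrt L$. Define

$$\xi_j=\varrho\kappa\theta_j/V+L^{-1/3}\mathbf 1_{j\in H},\qquad s=\sigma=1/N, \tag{15}$$

and determine $x_0$ from (4). Since $\sum\xi_j^2\to0$, the sum $\sum v_j\xi_j$ tends to zero in probability. Hence whp $0<x_0<u$, and the point is LP-feasible. By (5)–(7), it satisfies $N(z-z_{\rm LP})\le(\varrho+o(1))V$.

Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer, to be chosen in terms of $\delta$ and $\Theta$. For $v$ uniform on $[-1,1]$ and $\lambda\ge1/4$, we have $\mathbb E\|\lambda v\|\ge1/8$. As $\|\lambda v\|$ is 1-Lipschitz in $\lambda$, the law of large numbers on a finite net gives, whp,

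$$\sum_{j\in H}\|\lambda v_j\|\ge|H|/10\quad\text{for all }\lambda\in[1/4,1/\varepsilon]. \tag{16}$$

### 5.2 A finite family of test functions

Let $Q=\varepsilon^{-4}$, $Y=\{\varepsilon,2\varepsilon,\dots,1\}$ and

$$G(z)=\min\Big\{\frac{\{z\}}{1-\varepsilon},\frac{1-\{z\}}\varepsilon\Big\}.$$

The function $G$ is $(1/\varepsilon)$-Lipschitz and satisfies $\{z\}\ge G(z)-\varepsilon$. If $z$ is uniform modulo 1, then $G(z)$ is uniform on $[0,1]$.

A *pattern* consists of multiples $\lambda\in(0,N/\varepsilon]$ and $\eta\in[0,1/\varepsilon]$ of $\varepsilon^2$, together with integers

$$1=m_1\mid m_2\mid\dots\mid m_q=:m<\varepsilon\lambda,\qquad4Q/5\le q\le Q.$$

Cut this list into *blocks* wherever $m_{i+1}/m_i>\varepsilon^{-2}$. The *share* of a block is its length divided by $Q$. Put

$$P(z)=\frac1Q\sum_{i=1}^qG(z/m_i).$$

Let $f(t)$ be the largest $y\in Y$ with $P(\lambda t+\eta y)>y+7\varepsilon$, or $0$ if there is none. Let $f^*(t)=f(t)$ if $f(-t)>0$, and $f^*(t)=0$ otherwise. Passing from $f$ to $f^*$ will account for all complementations at once.

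**Lemma 2** *Suppose that $N$ is large and the events of Sect. 5.1 hold. If (15) violates an inequality of $\mathcal F_\infty$, then for some sign $\varsigma\in\{-1,1\}$ and some pattern,*

$$\sum_{j\in C}\theta_jf^*(\varsigma v_j)\le\frac V{\varrho\kappa}+3\Theta\varepsilon L. \tag{17}$$

*The pattern can be chosen to be of one of two types:*

(a) *it has a single block;*

(b) *$q=Q$ and every block has share less than $4/5$.*

*If the inequality lies in $\mathcal F_1\cup\mathcal T$, the pattern can instead be chosen to be of the type*

(c) *$q=Q$, and $m$ divides a positive integer within $u+1/\varepsilon$ of $\lambda b_0$ or of $\lambda(ua_0-b_0)$.*

*Proof* Let the base row have coefficients $t_j$, and let $\tilde x_j$ be the values of its variables at (15). Put $\varsigma=1$ if its continuous variable is $s$, and $\varsigma=-1$ otherwise. For each $j\ge1$, either

$$(t_j,\tilde x_j)=(\varsigma v_j,\xi_j)\qquad\text{or}\qquad(t_j,\tilde x_j)=(-\varsigma v_j,u-\xi_j). \tag{18}$$

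In the second case $\tilde x_j\ge1/2\ge\xi_j$. By (16) with $\lambda=1/4$, we have $A=\sum|t_j|\tilde x_j\ge0.4L^{1/6}$. Since $s=\sigma$, the sum $\sum t_j\tilde x_j$ equals the right-hand side of the row. Proposition 1 therefore gives a wave $S$ of height $g>1/N$ satisfying (12).

*Discarding extreme periods.* By (10), the terms with $p_k<\varepsilon g$ have total weight at most $\varepsilon g$. Consider a term with $p_k\ge\max\{\varepsilon,\varepsilon g\}$. Using $\{z\}\ge\|z\|$, $p_k<4$, (12) and (16), we obtain

$$\sum_j\tilde x_j\Big\{\frac{t'_j+y_j}{p_k}\Big\}\ge L^{-1/3}|H|\Big(\frac1{10}-\frac8{\varepsilon A}\Big)-\frac1\varepsilon\ge\frac1\varepsilon.$$

Since $\sum_j\tilde x_jS(t'_j+y_j)<g$, these terms also have total weight at most $\varepsilon g$. The remaining terms satisfy $\varepsilon g\le p_k<\varepsilon$ and have total weight at least $(1-2\varepsilon)g$.

*Sampling.* Draw $Q$ of the remaining terms independently, with probabilities proportional to their weights. Let $\hat S(z)$ be the average of the sampled functions $\{z/p_k\}$. By Chebyshev's inequality, for any fixed $z$,

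$$S(z)/g\ge\hat S(z)-3\varepsilon \tag{19}$$

fails with probability at most $\varepsilon^2$. Call $j\in C$ *exceptional* if (19) fails at $z=t'_j+gy$ for some $y\in Y$. Fix a sample with at most $\varepsilon|C|$ exceptional indices.

*Forming the pattern.* Sort the sampled periods and cut them into blocks at ratios above $\varepsilon^{-2}$. For type (c), keep them all. Otherwise, keep only a block with at least $4Q/5$ members if there is one, and keep them all if there is not.

Let $1/\lambda^\circ$ be the smallest period kept, so that the kept periods are $m_i/\lambda^\circ$ for integers $m_i$. We have $\lambda^\circ g\le1/\varepsilon$, $\lambda^\circ<N/\varepsilon$ and $m<\varepsilon\lambda^\circ$. Round $\lambda^\circ$ and $\lambda^\circ g$ up to multiples $\lambda$ and $\eta$ of $\varepsilon^2$. This gives a pattern.

To verify (c), note that $m=1$ for $\mathcal F_1$. For $\mathcal T$, the right-hand side $\tilde b$ is $b_0$ or $ua_0-b_0$, and Proposition 1 places a multiple of $m$ in $[\lambda^\circ\tilde b,\lambda^\circ\tilde b+1/\varepsilon]$.

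*Comparing coefficients.* Let $j\in C$ be nonexceptional and let $y\in Y$. Then

$$|\lambda^\circ(t'_j+gy)-(\lambda t_j+\eta y)|\le8/(\varepsilon A)+2\varepsilon^2\le3\varepsilon^2.$$

By (19) and the properties of $G$,

$$S(t'_j+gy)/g\ge P(\lambda t_j+\eta y)-7\varepsilon.$$

If $y=f(t_j)>0$, this gives $S(t'_j+gy)>gy$. Since $S(t'_j+y_j)\le y_j$ and $z-S(z)$ is increasing, $y_j>gy$. Thus $y_j\ge gf(t_j)$ for every nonexceptional $j$.

In both cases of (18),

$$\tilde x_jf(t_j)\ge(\varrho\kappa\theta_j/V)\,f^*(\varsigma v_j).$$

The first case is immediate. In the second, if the right side is positive, then $f(t_j)\ge\varepsilon$. The left side is then at least $\varepsilon/2$, while the right side is $O(1/L)$. Now sum over the nonexceptional indices and use $\sum\tilde x_jy_j<g$. The exceptional indices contribute at most $3\Theta\varepsilon L$ to (17). □

The next lemma shows that widely separated periods behave independently, which makes small coefficients less likely.

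**Lemma 3** *Let a pattern have shares $w_1,w_2,\dots$, and let $v$ be uniform on $[-1,1]$. For $0\le\theta\le3\Theta$,*

$$\ln\mathbb E\,e^{-\theta f^*(v)}\le-\sum_i\ell(w_i\theta)+O(\varepsilon),$$

*where the implied constant depends only on $\Theta$.*

*Proof* Let $z$ be uniform on $[0,m)$. Let $P_i$ be the part of $P$ belonging to block $i$, and let $M_i$ be the largest integer in that block. Since $P_i(z)/w_i$ is an average of uniform variables, Jensen's inequality gives $\mathbb Ee^{-\theta P_i(z)}\le e^{-\ell(w_i\theta)}$.

The variables $z_1=z\bmod M_1$ and $z_i=(z\bmod M_i)-(z\bmod M_{i-1})$, $i\ge2$, are independent. The function $P_i$ has period $M_i$ and, for $i\ge2$, Lipschitz constant at most $w_i\varepsilon/M_{i-1}$. Hence $|P_i(z)-P_i(z_i)|\le w_i\varepsilon$, and

$$\mathbb Ee^{-\theta P(z)}\le e^{2\theta\varepsilon}\prod_ie^{-\ell(w_i\theta)}.$$

For fixed $y'$, the function $t\mapsto P(\lambda t+\eta y')$ has period less than $\varepsilon$. Its law at $t=v$ is therefore within $\varepsilon$ of the law of $P(z)$ in total variation. For $0\le y<1$, choosing $y'\in Y\cap(y,y+\varepsilon]$ gives

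$$\Pr(f(v)\le y)\le\Pr(P(z)\le y+8\varepsilon)+\varepsilon. \tag{20}$$

This also holds for $y\ge1$, because $P\le1$. Integrating against $\theta e^{-\theta y}$ yields $\mathbb Ee^{-\theta f(v)}\le e^{8\theta\varepsilon}\mathbb Ee^{-\theta P(z)}+\varepsilon$.

If $P(z)\le8\varepsilon$, then at least half of the $q$ uniform variables $G(z/m_i)$ are at most $20\varepsilon$. By Markov's inequality this has probability at most $40\varepsilon$. Thus (20) at $y=0$ gives $\Pr(f^*(v)\ne f(v))\le41\varepsilon$. Since $\prod_ie^{-\ell(w_i\theta)}\ge e^{-\theta/2}$, the additive errors become $O(\varepsilon)$ after taking logarithms. □

### 5.3 Counting patterns

*Proof of the upper bounds in Theorem 1* There are $O(N)$ choices of $(\lambda,\eta)$. A positive integer of size $O(N)$ has $N^{o(1)}$ divisors, so each $m$ admits $N^{o(1)}$ lists. Given $\lambda$, the number of possible values of $m$ is $O(1)$ in type (a), at most $N$ in type (b), and $N^{o(1)}$ in type (c). Hence there are $N^{1+o(1)}$ patterns of types (a) and (c), and at most $N^{2+o(1)}$ of type (b).

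Condition on the $D_j$. By Lemma 3 and Markov's inequality, for $0<h\le3$ a given pattern and sign satisfy (17) with probability at most

$$\exp\Big(\frac{hV}{\varrho\kappa}-\sum_{j\in C}\sum_i\ell(hw_i\theta_j)+O(\varepsilon L)\Big). \tag{21}$$

For $\varrho=1$ and type (c), take $h=1$. Concavity gives $\sum_i\ell(w_i\theta)\ge\ell(\theta)$. By (14), (21) is at most $N^{-1-\delta/2+O(\varepsilon)}$.

For $\varrho=5/4$ and type (a), take $h=5/4$. Then $hw_1\ge1$, and the same bound follows.

For $\varrho=5/4$ and type (b), take $h=5/2$. The vector of shares is majorized by $(4/5,1/5,0,\dots)$, so concavity gives $\sum_i\ell(hw_i\theta)\ge\ell(2\theta)+\ell(\theta/2)$. By (14), (21) is at most $N^{-2-\delta+O(\varepsilon)}$.

For small $\varepsilon$, a union bound shows that whp no pattern of the relevant types satisfies (17). By Lemma 2, the point (15) then satisfies the whole family. Hence $\Delta\le\varrho(1+\delta)\kappa+o(1)$, and $\delta$ is arbitrary. □

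## 6 Lower bounds: MIR and 2-step MIR

Fix $\delta\in(0,0.01)$. In this section we put

$$V=(1-7\delta)\kappa L,\qquad C=\{j:D_j\le3V/2\},\qquad\nu_j=\min\{D_j/V,1/2\},\qquad\theta_j=\vartheta(\nu_j).$$

We condition on the $D_j$. By (6) and (7), we may assume that $|C|=O(L)$, that every $D_j\ge1/L$, and that

$$\sum_{j\in C}\big(\ell(\theta_j)-\theta_j\nu_j\big)\le(1-6\delta)L. \tag{22}$$

Let $\mathcal I=[N^{1-\delta},N^{1-\delta}+N^{1-2\delta}]$. For $\lambda\in\mathcal I$, put $U_j(\lambda)=\{-\lambda v_j\}$ and $W_\lambda=\prod_{j\in C}\rho_{\theta_j}(U_j(\lambda))$. Let $\Pr_\lambda$ be the law of $(v_j)_{j\in C}$ with density proportional to $W_\lambda$.

### 6.1 Averaging cuts

Both lower bounds use the following truncated second moment argument.

**Lemma 4** *Let $\mathcal K\subseteq\mathcal I$ be a deterministic set of at least $N^{1-4\delta}$ points at mutual distance at least $N^\delta$. For $\lambda\in\mathcal K$, let $\mathcal E_\lambda$ be an event determined by $(v_j)_{j\in C}$, with $\Pr_\lambda(\mathcal E_\lambda)\to1$ uniformly. Fix $\varrho>0$. Whp, every LP-feasible point that satisfies*

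$$\sum_{j\in C}U_j(\lambda)\xi_j+\frac32\sum_{j\notin C}\xi_j+N^{1-\delta/2}(s+\sigma)\ge\varrho \tag{23}$$

*for each $\lambda\in\mathcal K$ whose event occurs has $N(z-z_{\rm LP})\ge(\varrho-o(1))V$.*

*Proof* Let $\chi_\lambda$ be $1$, or $U_i(\lambda)/\nu_i$ for a fixed $i\in C$. Then $W_\lambda\chi_\lambda=\prod_j\varphi_j(U_j(\lambda))$, where each $\varphi_j$ is a probability density on $[0,1]$ that is bounded, together with its derivative, by $L^{O(1)}$. As $\lambda v_j$ runs through at least $\lambda$ periods, $\mathbb EW_\lambda\chi_\lambda=1+O(N^{-\delta/2})$.

Let $\lambda\ne\lambda'$ lie in $\mathcal K$. On an interval of length $1/\lambda$, the number $(\lambda'-\lambda)v$ varies by at most $N^{-\delta}$. Up to an error $L^{O(1)}N^{-\delta}$, the average of $\varphi_j(\{-\lambda v\})\varphi_j(\{-\lambda'v\})$ over this interval is therefore the average of $R_j((\lambda'-\lambda)v)$, where

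$$R_j(z)=\int_0^1\varphi_j(t)\varphi_j(\{t-z\})\,dt.$$

The function $R_j$ is periodic with mean 1, and $(\lambda'-\lambda)v$ runs through at least $N^\delta$ periods. Multiplying over $j$ gives $\mathbb E[W_\lambda\chi_\lambda W_{\lambda'}\chi_{\lambda'}]=1+O(N^{-\delta/2})$.

Under $\Pr_\lambda$, the joint density of the $U_j$ is within a factor $1+o(1)$ of $\prod_j\rho_{\theta_j}$. Under this product density, the variables $\theta_jU_j$ are nonnegative, with mean $\theta_j\nu_j$ and second moment at most 2. Their sum falls $\delta L$ below its mean with probability at most $\exp(-\delta^2L^2/(4|C|))$. By (22), $\Pr_\lambda(W_\lambda>N^{1-5\delta})\le N^{-c}$ for some $c>0$.

Let $W'_\lambda$ equal $W_\lambda$ when $W_\lambda\le N^{1-5\delta}$, and $0$ otherwise. Truncation changes the first moments by at most $L^{O(1)}N^{-c}$ and can only decrease the mixed moments. It also gives $\mathbb E(W'_\lambda\chi_\lambda)^2\le L^{O(1)}N^{1-5\delta}$. Hence, for some $c'>0$,

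$$\mathbb E\Big(\frac1{|\mathcal K|}\sum_\lambda W'_\lambda\chi_\lambda-1\Big)^2=O(N^{-c'}).$$

Whp, all $|C|+1$ of these averages are $1+o(1)$. By Markov's inequality, whp the values of $\lambda$ whose events fail have total weight $\sum W'_\lambda/|\mathcal K|=o(1)$.

Add the remaining inequalities (23) with weights $W'_\lambda/|\mathcal K|$. The right-hand side is $\varrho-o(1)$. Each $\xi_j$ has coefficient at most $(1+o(1))D_j/V$, and $s$ and $\sigma$ have coefficients $o(N/V)$. Comparison with (5) proves the lemma. □

We now describe the cuts. Multiply a base row with right-hand side $\tilde b$ by $\lambda$. Let $m$ be a positive integer, let $0\le\gamma/m<f_0<1$, and put $g=1-f_0+\gamma$. Suppose that $\lambda\tilde b+g\in m\mathbb Z$.

Then $\alpha=(m,1-\gamma/m)$ is admissible for the scaled row, with remainders $m-g$ and $f_0-\gamma/m$. Lemma 1 gives

$$S(z)=\gamma\{z/m\}+(1-f_0)\{z\},\qquad\Lambda=1/(f_0-\gamma/m).$$

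The function $\psi$ in (11) therefore satisfies

$$\psi(z)\le\{-z\}\quad\text{whenever}\quad\gamma\{\lceil z\rceil/m\}\le\{-z\}. \tag{24}$$

For $m=1$ and $\gamma=0$, this cut is the MIR inequality of the unscaled row with parameter $1/\lambda$.

*Proof of the lower bound in Theorem 1(i)* Fix a small $\varepsilon>0$. Since $\bar x_0$ is irrational, the integers $k$ with $f_0=\{k\bar x_0\}\in[\varepsilon,2\varepsilon]$ have bounded gaps. We can thus choose $\mathcal K$ among the corresponding values $\lambda=k/a_0$.

For these values, $\psi(\lambda a_0)=0$. By (11) and (24), the MIR inequality of (4) implies (23) with $\varrho=1-2\varepsilon$. Lemma 4, with every $\mathcal E_\lambda$ the certain event, gives $\Delta(\mathcal G)\ge(1-2\varepsilon)(1-7\delta)\kappa-o(1)$. Both $\varepsilon$ and $\delta$ are arbitrary. □

### 6.2 A second step and one distant bound

The second step raises the right-hand side of (23) above 1. We choose $m$ so that the coefficients of the variables in $C$ keep the bound $U_j(\lambda)$. Complementing one further variable supplies the required divisibility by $m$.

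*Proof of the lower bound in Theorem 1(ii)* Put $g_0=1.031$ and $f_0=\varepsilon$, where $0.031+(u+1)\varepsilon\le1/32$. Let $m$ range over the primes in $[N^{0.49},2N^{0.49}]$.

*Choice of $\mathcal K$.* Call $z$ *small for $m$* if $\{-z\}$ and $\{z/m\}$ both lie in $[\varepsilon,2\varepsilon]$. Call $\lambda$ and $m$ *compatible* if both $\lambda a_0$ and $z_\lambda=-(\lambda b_0+g_0)/u$ are small for $m$.

Since $\bar x_0$ is irrational, the flow $\tau\mapsto\tau(a_0,-b_0/u)$ is equidistributed on the two-dimensional torus, uniformly in its starting point. Thus there is a constant $\tau_0$ such that, in any time interval of length at least $\tau_0$, the flow spends a fraction at least $\varepsilon^2/8$ in any given square of side $\varepsilon/2$.

Compatibility requires the flow to lie in one square of side $\varepsilon$ at time $\lambda/m$ and in another at time $\lambda$. Divide $\mathcal I$ into intervals of length $\tau_0$. Since $\tau_0/m\to0$ and $|\mathcal I|/m\to\infty$, the first requirement holds throughout a constant fraction of these intervals. The second holds on a constant fraction of each.

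Every $m$ is therefore compatible with a constant fraction of $\mathcal I$. By averaging, a constant fraction of $\mathcal I$ consists of points compatible with $\Omega(N^{0.49}/L)$ primes. Let $\mathcal K$ be a maximal $N^\delta$-separated subset of these points. It has $\Omega(N^{1-3\delta})$ elements.

*Choice of $m$.* Let $\mathcal E_\lambda$ be the event that some prime compatible with $\lambda$ satisfies

$$\{\lceil\lambda v_j\rceil/m\}\le32\,U_j(\lambda)\qquad\text{for all }j\in C. \tag{25}$$

Up to $o(1)$ in total variation, $\Pr_\lambda$ makes all the variables $U_j$ and $\lceil\lambda v_j\rceil$ independent. Here $U_j$ has density $\rho_{\theta_j}$, and $\lceil\lambda v_j\rceil$ is uniform on $2\lfloor\lambda\rfloor$ consecutive integers.

Put $X_j=\max\{0,-\ln(32U_j)\}$, so that $\mathbb EX_j=\int_0^{1/32}\Pr(U_j<z)\,dz/z$. The density of $U_j$ is at most $1/\nu_j$, and it equals 1 if $D_j\ge V/2$. Therefore $\mathbb EX_j\le\varphi(D_j/V)$, where

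$$\varphi(y)=\begin{cases}1-\ln(32y),&0<y<1/32,\\ 1/(32y),&1/32\le y<1/2,\\ 1/32,&1/2\le y\le3/2.\end{cases}$$

We have $2\kappa\int\varphi=\kappa(3+\ln16)/16<0.475$. By (6), we may thus assume that $\sum\mathbb EX_j\le0.475L$. The same density bound gives $\mathbb EX_j^2=O(\ln^2L)$. By Chebyshev's inequality, $\sum X_j\le0.48L$ with probability $1-o(1)$.

Fix such values of the $U_j$. Each prime satisfies (25) with probability at least

$$(1-o(1))\prod_{j\in C}\min\{1,32U_j\}\ge(1-o(1))N^{-0.48}.$$

The expected number of compatible primes satisfying (25) therefore tends to infinity. By the Chinese remainder theorem, the events for two distinct primes are independent up to a factor $1+O(LN^{0.98}/\lambda)=1+o(1)$. Chebyshev's inequality gives $\Pr_\lambda(\mathcal E_\lambda)\to1$, uniformly in $\lambda$.

*Choice of the complemented variable.* Whp, for every $\lambda\in\mathcal K$ and every $m$, there is an item $i\notin C$ with $\bar x_i=u$ and

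$$\lambda a_i\in[z_\lambda-\varepsilon,z_\lambda]+m\mathbb Z.$$

Indeed, before conditioning, each item satisfies this relation together with $a_i\ge1/2$ and $c_i<r/4$ with probability $\Omega(1/m)$. The failure probability for one pair $(\lambda,m)$ is $\exp(-\Omega(N^{0.51}))$, and there are polynomially many pairs.

Suppose that $\mathcal E_\lambda$ occurs, and take corresponding $m$ and $i$. Substituting $\xi_i=u-x_i$ in (4) gives a base row with $\tilde b=b_0+ua_i$. By the choice of $i$, we have $\lambda\tilde b+g\in m\mathbb Z$ for some $g\in[g_0,g_0+u\varepsilon]$. Take $\gamma=g-1+\varepsilon\le1/32$.

Now apply (24) to the resulting 2-step MIR inequality. By (25), each $\xi_j$ with $j\in C$ has coefficient at most $U_j(\lambda)$. By compatibility, $x_0$ and $x_i$ have coefficients at most $3\varepsilon$. Every other integer variable has coefficient at most $g\le3/2$, and $s$ and $\sigma$ have coefficients $O(\lambda)$.

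Since $x_0,x_i\le u$, this inequality implies (23) with $\varrho=g_0-6u\varepsilon$. Lemma 4 gives

$$\Delta(\mathcal F_2)\ge(1.031-6u\varepsilon)(1-7\delta)\kappa-o(1),$$

which exceeds $1.03\kappa$ for small $\varepsilon$ and $\delta$. □

## 7 Concluding remarks

On the random problems studied here, combining rounding steps with variable bounds gives a first-order gain that neither gives alone. The gain over MIR is asymptotically at most 25 percent, however many steps are used. The reason is the divisibility of the periods in (10). It leaves at most $N^{2+o(1)}$ essentially different functions, and functions that spread their weight over widely separated periods are less likely to produce small coefficients.

We have not determined the exact constant between 1.03 and 1.25. The results are asymptotic, and they concern one round of cuts from the knapsack row and its complementations. They do not bound what can be gained by applying *n*-step mingling again to earlier cuts.
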